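# THE COMPLEXITY OF MIXED VARIATIONAL INEQUALITIES WHOSE MAPPING IS LIPSCHITZ ONLY ALONG ITS OWN FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypothesis A of Bao and Khanh imposes a Lipschitz inequality, with constant $l$, only on arbitrarily short forward-backward steps. We show that $l$ can replace the Lipschitz constant in dimension-free complexity bounds for mixed variational inequalities with an arbitrary closed proper convex term $\varphi$. Let $F$ be continuous and satisfy the hypothesis, and let $R$ bound the distance to a solution. If $F$ is $\varphi$-pseudomonotone, residual $\varepsilon$ is reached with $O((lR/\varepsilon)^2)$ evaluations, up to a polylogarithmic factor involving a local bound on $\|F\|$. If $F$ is monotone on the whole space, it obeys a Hölder estimate, which yields the optimal rate $O(1/N)$. Under the Minty condition alone, no deterministic method has such a bound.

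## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The mixed variational inequality (MVI) asks for $x^*$ with

$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\quad\text{for all }x\in\mathbb R^n. \tag{1}$$

Equivalently, $0\in T(x^*)$ for $T:=F+\partial\varphi$. We write

$$J_\rho=(I+\rho\partial\varphi)^{-1},\qquad P_\rho(x)=J_\rho(x-\rho F(x)),\qquad r(x,\rho)=x-P_\rho(x).$$

The solutions are the zeros of $r(\cdot,\rho)$. The mapping $F$ is *$\varphi$-pseudomonotone* if, for $x,y\in\operatorname{dom}\varphi$,

$$\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle+\varphi(y)-\varphi(x)\ge0 .$$

Linesearch variants of the extragradient method [9] converge without Lipschitz continuity [2, 16, 18]. Their usual complexity bounds, however, need a quantitative modulus of continuity. For $L$-Lipschitz pseudomonotone variational inequalities the extragradient bound is $O((LR/\varepsilon)^2)$, and it worsens for Hölder mappings [7]. For Lipschitz monotone problems the optimal order is $LR/\varepsilon$ [5, 8, 19].

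Recent work weakens global Lipschitz continuity to local Lipschitz continuity [14], or to $\|DF\|\le L_0+L_1\|F\|$ [15]. Both conditions restrict $F$ in every direction. The rates in [17], and those under directional smoothness in [12], are governed by the behaviour of the mapping on the finite steps that the method takes.

Bao and Khanh [2] proposed a condition of another kind. By compactness it has the following equivalent form.

**Hypothesis A.** *There is $l>0$ such that every bounded set $S$ admits $\rho_S>0$ with*

$$\|F(x)-F(P_\rho(x))\|\le l\,\|x-P_\rho(x)\|\qquad(x\in S,\ 0<\rho\le\rho_S).$$

Nothing is assumed about the size of $\rho_S$, so the condition is infinitesimal. For $\varphi=0$ and $F\in C^1$, it holds with any $l>l'$ as soon as

$$\|DF(x)F(x)\|\le l'\|F(x)\|\quad\text{for all }x. \tag{2}$$

Thus it constrains one direction at each point, and it places no bound on the Lipschitz constant of $F$. In [2] it gives convergence without a rate. We ask whether it also controls the cost of solving the problem, and we prove the following under Hypothesis A.

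- If $F$ is $\varphi$-pseudomonotone and (MVI) is solvable, which are the remaining assumptions of [2, Theorem 2.1], the extragradient bound holds with $l$ in place of $L$. The loss is a polylogarithmic factor involving a local bound on $\|F\|$ (Theorem 2.1).
- If $F$ is monotone on $\mathbb R^n$, it is Hölder continuous wherever $T$ has a bounded selection, with dimension-free constants (Theorem 3.1).
- For solvable problems with such a monotone $F$, one evaluation of $F$ and one resolvent per iteration give the optimal residual rate $O(1/N)$ (Theorem 4.1).

None of these bounds depends on $n$, on $\rho_S$ or on a modulus of continuity. Our absolute constants are very large, and we make no claim of practical efficiency.

Section 2 treats pseudomonotone problems, and Sections 3 and 4 treat monotone ones. Section 5 contains examples, including one showing that the Minty condition is not enough. The rest of this section collects preliminaries.

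The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. The *speed* at $x\in\operatorname{dom}\partial\varphi$ is the least norm of an element of $T(x)$. For $\alpha>0$, the substitution

$$\tilde F(x)=\alpha^{-1}F(\alpha x/l),\qquad \tilde\varphi(x)=l\alpha^{-2}\varphi(\alpha x/l) \tag{3}$$

turns $l$ into $1$, divides speeds by $\alpha$ and multiplies distances by $l/\alpha$.

**Lemma 1.1.** *Let Hypothesis A hold with $l=1$. Every $x\in\operatorname{dom}\partial\varphi$ is the initial point of a locally Lipschitz curve $(x_t)_{t\ge0}$, called a trajectory, with the following properties. At each $t$ its right derivative is $-v_t$, where $v_t$ is the element of least norm in $T(x_t)$. If $\tau\le t$ and $\ell=\int_\tau^t\|v\|$, then*

$$\|F(x_t)-F(x_\tau)\|\le\ell,\qquad \|v_t\|\le e^{t-\tau}\|v_\tau\|, \tag{4}$$

$$\int_\tau^t\|v\|^2\le\langle v_\tau,x_\tau-x_t\rangle+\tfrac12\ell^2. \tag{5}$$

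*Proof.* It suffices to work on $[0,1]$ and then concatenate. Take $\rho=1/m$, $x^0=x$, $x^k=P_\rho(x^{k-1})$ and $p^k=(x^{k-1}-x^k)/\rho$. Since $J_\rho$ is nonexpansive, $\|p^1\|$ is at most the speed at $x$. For large $m$, Hypothesis A gives inductively $\|p^{k+1}\|\le(1+\rho)\|p^k\|$, the points $x^0,\dots,x^m$ staying in a fixed ball.

Along a subsequence, the polygonal interpolants converge uniformly to a Lipschitz curve $x_t$, and the step functions $p^k$ converge weakly in $L^2$ to $v=-x'$. We have $p^k-F(x^{k-1})\in\partial\varphi(x^k)$. By maximal monotonicity, $v_t\in T(x_t)$ almost everywhere. The chain rule [3, Lemme 3.3] gives

$$\int_\tau^t\|v\|^2=\varphi(x_\tau)-\varphi(x_t)+\int_\tau^t\langle F(x_s),v_s\rangle\,ds. \tag{6}$$

Sum the inequalities $\rho\|p^k\|^2\le\varphi(x^{k-1})-\varphi(x^k)+\rho\langle F(x^{k-1}),p^k\rangle$. Lower semicontinuity and (6) give $\limsup\sum_k\rho\|p^k\|^2\le\int_0^1\|v\|^2$. Hence the convergence in $L^2$ is strong and the lengths converge. Summing Hypothesis A over the steps proves the first part of (4).

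In particular, $f(t)=F(x_t)$ is Lipschitz. By [3, Proposition 3.3], the solution of $x'+\partial\varphi(x)\ni-f$ starting in $\operatorname{dom}\partial\varphi$ has the asserted right derivative everywhere, and $\|v_t\|\le\|v_\tau\|+\int_\tau^t\|f'\|$. Gronwall's lemma completes (4).

Finally, insert $\varphi(x_\tau)-\varphi(x_t)\le\langle v_\tau-F(x_\tau),x_\tau-x_t\rangle$ into (6) and use (4) to obtain (5). □

## 2. The first algorithm

In this section $F$ is $\varphi$-pseudomonotone and satisfies Hypothesis A. We are given $l$, $x^0$, a tolerance $\varepsilon>0$ and numbers $R\ge\varepsilon/l$ and $B\ge\varepsilon$ such that

$$\|x^0-x^*\|\le R\ \text{ for some solution }x^*,\qquad \|F(x)\|\le B\ \text{ if }\|x-x^0\|\le3R. \tag{7}$$

Using (3), we assume $l=\varepsilon=1$. With a sufficiently large absolute constant $\Lambda_0$, put

$$\Lambda=\lceil\Lambda_0(1+\log RB)\rceil,\quad G=e^\Lambda,\quad \nu=\Lambda^{-7},\quad \beta=\nu^{14},\quad \Delta=\nu^{16},\quad \lambda_j=\nu^{15+9j}.$$

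**Procedure Polygon$(w,\lambda)$.** Evaluate $F(w)$. If $\|r(w,1)\|\le1$, stop the whole algorithm and return $w$. Otherwise set $y_0=w$ and compute

$$h_i=\frac{\beta\lambda}{G}(1+\beta)^{i-1},\qquad y_i=J_{h_i}(y_{i-1}-h_iF(w)),\qquad p_i=\frac{y_{i-1}-y_i}{h_i},$$

until the polygon $y_0y_1\dots y_m$ has length at least $\lambda$.

The $i$th edge has direction $d_i=-p_i/\|p_i\|$. Let $k(i)\le m$ be the first index for which the polygon from $y_i$ to $y_{k(i)}$ has length at least $\nu^{10}\lambda$. The index $i\ge1$, and the $i$th edge, are *good* if $k(i)$ exists and $\|p_{k(i)}\|\ge(1-\nu^7)\|p_i\|$. Otherwise they are *bad*.

**Algorithm 2.1.**

1. **Initialization.** $x=x^0$.
2. **Iteration.**

STEP 1. Compute $w_0=J_h(x)$ with $h=\Delta^2/(2BR)$. If $\|w_0-x\|>2\Delta$, set $e=(w_0-x)/\|w_0-x\|$ and go to Step 4.

STEP 2. Run Polygon$(w_0,\lambda_0)$. Choose a good $i$ maximizing $\langle d_i,y_i-x\rangle$. Set $w_1=y_i$ and $e_1=d_i$.

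STEP 3. For $j=1,\dots,\Lambda$, run Polygon$(w_j,\lambda_j)$, choose a good $i$ maximizing $\langle d_i,e_j\rangle$, and set $w_{j+1}=y_i$, $e_{j+1}=d_i$. Finally set $e=e_{\Lambda+1}$.

STEP 4. Replace $x$ by $x+\Delta e$.

**Geometric interpretation.** The value of $F$ at a new point may differ greatly from its values at nearby points, so the usual extragradient cut is not reliable. But $F$ varies slowly along a trajectory, which can therefore be followed for a short distance with $F$ frozen. We locate a nearly straight piece of it and restart there on a finer scale. Pseudomonotonicity forces the new trajectory to follow the old one, so the direction persists. On the finest scale the error caused by freezing is negligible, and the direction gives a hyperplane separating $x$ from $x^*$.

Let $\Pi(t)$, $0\le t\le\bar t$, traverse the $i$th edge in time $h_i$. Put $\psi=\varphi+\langle F(w),\cdot\rangle$, so that $p_i\in\partial\psi(y_i)$.

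**Proposition 2.1.** *Let $\lambda\le\lambda_0$ and $\|r(w,1)\|>1$, and let $p_0\in T(w)$ satisfy $\|p_0\|\le G$. Let $x_t$ be a trajectory from $w$, with length $\ell$ on $[0,\bar t]$.*

*(i) $\|p_0\|\ge\dots\ge\|p_m\|\ge\frac12$. Each edge has length at most $2\beta\lambda$, the total length is at most $2\lambda$, $\bar t\le4\lambda$, and $m\le C\Lambda/\beta$.*

*(ii) Let $1\le i\le k$ and $y'\in\{y_{i-1},y_i\}$. If $y$ lies on the polygon between $y'$ and $y_k$, at arc distance $s$ from $y'$, then $\langle d_i,y-y'\rangle\ge s\|p_k\|/\|p_i\|$.*

*(iii) $\lambda\le C\Lambda\operatorname{diam}\Pi$, $\ell\le C\Lambda\lambda$, and $\|x_t-\Pi(t)\|\le C\nu^{14}\lambda$ on $[0,\bar t]$.*

*(iv) The bad edges have total length at most $C\Lambda\nu^3\lambda$.*

*Proof.* (i) Monotonicity of $\partial\psi$ gives $\|p_i\|\le\|p_{i-1}\|$. Since $h_i=h_1+\beta\sum_{j<i}h_j$, we obtain $h_i\|p_i\|\le2\beta\lambda$. From $y_i=J_1(y_i+p_i-F(w))$ we get

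$$1<\|w-P_1(w)\|\le2\|w-y_i\|+\|p_i\|\le4\lambda+\|p_i\|.$$

Thus $\|p_i\|\ge\frac12$, $\bar t\le4\lambda$ and $(1+\beta)^m\le1+4G$.

(ii) For $i\le k'\le k$,

$$\langle p_i,y_i-y_{k'}\rangle\ge\psi(y_i)-\psi(y_{k'})\ge\sum_{i<j\le k'}h_j\|p_j\|^2 .$$

This proves the claim at the vertices when $y'=y_i$. Adding the $i$th edge covers $y'=y_{i-1}$. Linear interpolation covers the remaining points.

(iii) Divide the edges into at most $C\Lambda$ consecutive groups, within each of which the numbers $\|p_i\|$ differ by a factor at most $2$. By (ii), each group has length at most twice its chord. This gives the first bound.

Put $E=\max_t\|x_t-\Pi(t)\|$. The function $e^{-t}\|v_t\|$ is nonincreasing and at most $G$. The times at which it exceeds $1$ split into at most $C\Lambda$ intervals, on each of which it varies by a factor at most $2$. On a subinterval $[\tau,t]$ of one of these, (5) and the Cauchy–Schwarz inequality give $\frac12\int_\tau^t\|v\|^2\le\|v_\tau\|(2\lambda+2E)$. So each interval contributes length $O(\lambda+E)$. The remaining times contribute $O(\bar t)$. Hence

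$$\ell\le C\Lambda(\lambda+E). \tag{8}$$

To bound $E$ we argue as in [13]. On the $i$th edge, convexity gives

$$0\le\psi(\Pi)-\psi(y_i)-\langle p_i,\Pi-y_i\rangle\le\psi(y_{i-1})-\psi(y_i)-h_i\|p_i\|^2\le\tfrac{h_i}2\big(\|p_{i-1}\|^2-\|p_i\|^2\big).$$

Also $\tilde v_t:=v_t-F(x_t)+F(w)\in\partial\psi(x_t)$, and $\|\tilde v_t-v_t\|\le\ell$ by (4). Therefore

$$\tfrac{d}{dt}\|x_t-\Pi(t)\|^2\le h_i\big(\|p_{i-1}\|^2-\|p_i\|^2\big)+2\ell E .$$

Summation by parts and (i) give

$$\sum_i h_i^2\big(\|p_{i-1}\|^2-\|p_i\|^2\big)\le h_1^2G^2+3\beta\sum_i h_i^2\|p_i\|^2\le13\beta^2\lambda^2 .$$

Thus $E\le4\beta\lambda+8\lambda\ell$. Since $\Lambda\lambda\le\nu^{14}$, this and (8) prove (iii).

(iv) Take the first bad $i$. Remove the edges $i,\dots,k(i)$, or all remaining edges if $k(i)$ does not exist. Repeat with the next bad index not yet removed. Each round removes length at most $2\nu^{10}\lambda$. In every round except possibly the last, $\|p\|$ drops by at least the factor $1-\nu^7$. So there are at most $C\Lambda\nu^{-7}$ rounds. □

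**Proposition 2.2.** *Let $\Gamma=\{x_t:t_1\le t\le t_2\}$ be an arc of a trajectory. Let $z_\tau$ be a trajectory with $\|z_0-x_{t_1}\|\le a$. Then $z_\tau$ stays within $a$ of $\Gamma$ until it comes within $a$ of $x_{t_2}$, and forever if this never happens.*

*Proof.* Suppose $x_t$, with $t<t_2$, is a point of $\Gamma$ nearest to $z_\tau$. Differentiation from the right in $t$ gives $\langle v_t,z_\tau-x_t\rangle\ge0$. The subgradient inequality at $x_t$, $\varphi$-pseudomonotonicity and the subgradient inequality at $z_\tau$ then give $\langle v',z_\tau-x_t\rangle\ge0$ for every $v'\in T(z_\tau)$.

Hence the upper right derivative of $\operatorname{dist}(z_\tau,\Gamma)^2$ is nonpositive. The distance is therefore nonincreasing up to the first time at which $x_{t_2}$ is a nearest point. □

**Proposition 2.3.** *In Step 3, suppose that Proposition 2.1 applies to the polygons from $w_{j-1}$ and $w_j$. Then the latter has a good index, and $\|e_{j+1}-e_j\|\le3\sqrt\nu$.*

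*Proof.* Put $\sigma=\nu^{10}\lambda_{j-1}=\nu\lambda_j$ and $S=[w_j,w_j+\sigma e_j]$. The point $w_j$ is a vertex with good index on the earlier polygon. By (ii), the point of that polygon at arc distance $s\le\sigma$ after $w_j$ lies within $\sqrt{2\nu^7}\,s$ of $w_j+se_j$. By (iii), the corresponding arc $\Gamma$ of the earlier trajectory lies within $\nu^3\sigma$ of $S$, and its ends lie within $\nu^3\sigma$ of the ends of $S$.

Apply Proposition 2.2 to $\Gamma$ and a trajectory from $w_j$. The new polygon is within $\nu^3\sigma$ of this trajectory, and its diameter is at least $\lambda_j/(C\Lambda)\ge3\sigma$. Consequently, an initial part of the new polygon stays within $3\nu^3\sigma$ of $S$ and ends within $3\nu^3\sigma$ of $w_j+\sigma e_j$.

Divide this part into at most $C\Lambda/\nu$ consecutive pieces, on each of which the numbers $\|p_i\|$ differ by a factor at most $1+\nu$. The chord of some piece has $e_j$-component $a\ge\nu\sigma/(C\Lambda)$. This chord has norm at most $a+6\nu^3\sigma\le(1+\nu)a$. By (ii), the piece has length at most $(1+\nu)^2a$. Hence the mean of $1-\langle d_i,e_j\rangle$ over the piece, with respect to arc length, is at most $2\nu$.

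By (iv), bad edges have total length at most $C\Lambda\nu^2\sigma\le a/2$. Some good edge therefore satisfies $1-\langle d_i,e_j\rangle\le4\nu$. □

**Proposition 2.4.** *If $\|x-x^*\|\le R$, then the iteration is well defined. Unless it stops, it produces a unit vector $e$ with $\langle e,x^*-x\rangle\ge\Delta$.*

*Proof.* We have $(x-w_0)/h\in\partial\varphi(w_0)$ and $-F(x^*)\in\partial\varphi(x^*)$. Also $\|w_0-x^*\|\le R+hB\le2R$. Monotonicity of $\partial\varphi$ gives $\langle w_0-x,x^*-w_0\rangle\ge-\Delta^2$. If $\|w_0-x\|>2\Delta$, it follows that $\langle e,x^*-x\rangle\ge2\Delta-\Delta/2$.

Assume now that $\|w_0-x\|\le2\Delta$. Inductively, each $w_j$ lies within $3\lambda_0$ of $x$, so $\|F(w_j)\|\le B$. The speed at $w_0$ is at most $5BR/\Delta$. Since $p_i+F(w_{j+1})-F(w_j)\in T(w_{j+1})$ for the chosen $i$, the speed at $w_j$ is at most $5BR/\Delta+2jB\le G$. Thus Proposition 2.1 applies at every level.

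By (iii), the first polygon contains a point $y$ with

$$\tfrac12\|y-x\|^2-\tfrac12\|w_0-x\|^2\ge\frac{\lambda_0^2}{C\Lambda^2}.$$

The left side is the arc-length integral of $\langle d_i,\Pi-x\rangle$ up to $y$. By (iv), bad edges contribute at most $C\Lambda\nu^3\lambda_0^2$. On each edge the integrand is largest at $y_i$. Hence a good index exists and $\langle e_1,w_1-x\rangle\ge\lambda_0/(C\Lambda^2)$.

Proposition 2.3 gives $\|e-e_1\|\le3\Lambda^{-5/2}$. Moreover, $\|w_{\Lambda+1}-w_1\|\le3\lambda_1$. Therefore

$$\langle e,w_{\Lambda+1}-x\rangle\ge2\Delta. \tag{9}$$

Consider the last polygon. Write $w=w_\Lambda$, $\lambda=\lambda_\Lambda$ and $y_i=w_{\Lambda+1}$, and let $x_t$ be a trajectory from $w$. By (1) and $\varphi$-pseudomonotonicity,

$$\langle F(x_t),x_t-x^*\rangle+\varphi(x_t)-\varphi(x^*)\ge0 .$$

With (4) and (iii), this gives $\psi(x^*)\le\psi(x_t)+C\Lambda\lambda R$. Furthermore,

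$$\psi(x_t)-\psi(y_i)\le\langle\tilde v_t,x_t-y_i\rangle\le-\tfrac12\tfrac d{dt}\|x_t-y_i\|^2+C\Lambda\lambda^2 .$$

Averaging over $[0,\bar t]$, we obtain

$$\langle p_i,x^*-y_i\rangle\le\psi(x^*)-\psi(y_i)\le2\lambda^2/\bar t+C\Lambda\lambda R .$$

Since $i$ is good, $\bar t\ge\nu^{10}\lambda/\|p_i\|$. Divide by $\|p_i\|\ge\frac12$, and use $\lambda=\nu^{15+9\Lambda}$ and $R\le e^\Lambda$:

$$\langle e,w_{\Lambda+1}-x^*\rangle\le2\nu^{-10}\lambda+C\Lambda\lambda R\le\Delta .$$

Subtracting this from (9) completes the proof. □

We return to the original units.

**Theorem 2.1.** *Let $F$ be continuous and $\varphi$-pseudomonotone, and let Hypothesis A hold with constant $l$. Let $R\ge\varepsilon/l$ and $B\ge\varepsilon$ satisfy (7). Then Algorithm 2.1 returns $w\in\operatorname{dom}\varphi$ with $l\,\|r(w,1/l)\|\le\varepsilon$ after at most*

$$C\Big(\frac{lR}{\varepsilon}\Big)^2\Big(1+\log\frac{lRB}{\varepsilon^2}\Big)^{c}$$

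*evaluations of $F$ and of resolvents of $\partial\varphi$, where $C$ and $c$ are absolute constants.*

*Proof.* In the normalized units, Proposition 2.4 gives

$$\|x+\Delta e-x^*\|^2\le\|x-x^*\|^2-\Delta^2 .$$

So at most $R^2/\Delta^2$ iterations are completed. Each iteration uses at most $\Lambda+1$ values of $F$ and $C\Lambda^2/\beta$ resolvents. □

**Remark 2.1.** The proof gives $c=324$, which we have not tried to reduce. We do not claim that the power $2$ is optimal.

## 3. A Hölder estimate for monotone mappings

In this section $F$ is monotone on $\mathbb R^n$ and satisfies Hypothesis A. Until Theorem 3.1 we take $l=1$. Our plan is to replace two nearby points by two much closer points at which the values of $F$ differ almost as much. Continuity then limits the original difference.

Let $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant, and put

$$\theta=\delta^3,\qquad\sigma=\delta^7,\qquad\tau=\delta^{15},\qquad s=\delta^{19},\qquad d=\delta^{24}.$$

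The first proposition applies Hypothesis A to every element of $T(z)$, including those that no trajectory uses.

**Proposition 3.1.** *Let $z$ range over a bounded set, and let $v\in T(z)$ with $\|v\|\le4$. For all sufficiently small $\rho>0$, uniformly in $(z,v)$, and all $y$ such that $g=F(y)-F(z)$ has norm at most $1$,*

$$\langle g,v\rangle\le\rho^{-1}\langle g,y-z\rangle+C(\rho+\|y-z\|).$$

*Proof.* For small $\rho$, the map $\tilde z\mapsto z+\rho(v+F(\tilde z)-F(z))$ sends the ball of radius $5\rho$ about $z$ into itself. Let $\tilde z$ be a fixed point, given by Brouwer's theorem. Then $P_\rho(\tilde z)=z$. By Hypothesis A, $f=F(\tilde z)-F(z)$ satisfies $\|f\|\le5\rho$.

Monotonicity at $y$ and $\tilde z$ reads $\langle g-f,\,y-z-\rho(v+f)\rangle\ge0$. Expand and divide by $\rho$. □

**Proposition 3.2.** *Let the speeds at $x$ and $y$ be at most $V\le2$, and let $\|x-y\|\le d$. Then there are points $a,b$ and vectors $v_a\in T(a)$, $v_b\in T(b)$ of norm at most $e^\delta V$ such that*

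$$\|a-x\|+\|F(a)-F(x)\|+\|F(b)-F(y)\|\le C\delta,\qquad\|a-b\|\le d,\qquad\|v_a-v_b\|\le C\sigma,$$

*and, for every $z\in\mathbb R^n$,*

$$\langle F(z)-F(b),v_b\rangle\le C\Big(\sigma+\frac{\|z-b\|}{\tau}\Big)\big(1+\|F(z)-F(b)\|\big). \tag{10}$$

*Proof.* Let $x_t,y_t$ be trajectories from $x,y$, with velocities $-v_t,-v_t'$. Since $T$ is monotone, $\|x_t-y_t\|\le d$.

The functions $e^{-2t}\|v_t\|^2$ and $e^{-2t}\|v'_t\|^2$ are nonincreasing and at most $4$, and $\delta/\tau=\sigma^{-2}$. Hence both decrease by $O(\sigma^2)$ on some interval $W=[t_0,t_0+2\tau]\subset[0,\delta]$. By (5),

$$\int_W\|v_t-v_{t_0}\|^2\le\int_W\big(\|v_{t_0}\|^2-\|v_t\|^2\big)+C\tau^2\le C\tau\sigma^2,$$

and likewise for $v'$. The two displacements over $W$ differ by at most $2d\le\tau\sigma$. Thus $\|v_{t_0}-v'_{t_0}\|\le C\sigma$.

Choose $t\in[t_0+\tau,t_0+2\tau]$ with $\|v_t-v_{t_0}\|+\|v'_t-v'_{t_0}\|\le C\sigma$. Set $a=x_t$, $b=y_t$, $v_a=v_t$ and $v_b=v'_t$. Together with (4), this gives all the assertions except (10).

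Finally, $y_{t-\tau}=b+\tau v_b+O(\tau\sigma)$ and $F(y_{t-\tau})=F(b)+O(\tau)$. Monotonicity at $z$ and $y_{t-\tau}$, divided by $\tau$, gives (10). □

**Proposition 3.3.** *Let $b,v_b$ be as in Proposition 3.2. Let $v_c\in T(c)$ and $0<\kappa\le\theta$, and put*

$$Z=v_c-v_b+\kappa(F(c)-F(b))+(c-b)/s .$$

*If $\|Z\|\le2\theta$, then $\|v_c-v_b\|\le\|Z\|+C\delta^5$.*

*Proof.* The operator $U=T-v_b+\kappa(F-F(b))$ is maximal monotone and $0\in U(b)$. For $0\le t\le1$, let $z_t$ be the unique point with

$$q_t:=tZ-(z_t-b)/s\in U(z_t).$$

Then $z_0=b$ and $z_1=c$. Put $g_t=F(z_t)-F(b)$ and $u_t=q_t-\kappa g_t$. These are continuous in $t$, and

$$v_b+u_t\in T(z_t),\qquad u_0=0,\qquad u_1=v_c-v_b .$$

For $t'=t+\omega$ with $\omega>0$, monotonicity gives

$$\|q_{t'}-q_t\|\le\omega\|Z\|,\qquad\|z_{t'}-z_t\|\le s\omega\|Z\|,\qquad\langle g_{t'}-g_t,z_{t'}-z_t\rangle\le s\omega^2\|Z\|^2 .$$

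Let $[0,t_1]\subset[0,1]$ be the largest initial interval on which $\|u_t\|\le3\theta$. For $t,t'$ in it and $\omega$ small, apply Proposition 3.1 at $z_{t'}$, with $y=z_t$ and $\rho=\sqrt s\,\omega$. It gives

$$-\langle v_b+u_{t'},g_{t'}-g_t\rangle\le C\sqrt s\,\omega .$$

Consequently,

$$\tfrac12\|u_{t'}\|^2-\tfrac12\|u_t\|^2\le\langle u_{t'},u_{t'}-u_t\rangle\le\omega\|Z\|\|u_{t'}\|+C\kappa\sqrt s\,\omega+\kappa\langle v_b,g_{t'}-g_t\rangle .$$

Summing over finer and finer partitions, we find

$$\tfrac12\|u_t\|^2\le\|Z\|\int_0^t\|u\|+C\kappa\sqrt s+\kappa\langle v_b,g_t\rangle\qquad(t\le t_1).$$

Here $\|z_t-b\|\le2s\theta=2\sigma\tau$ and $\kappa\|g_t\|\le\|q_t\|+\|u_t\|\le5\theta$. By (10), the last two terms are at most $C\sigma\theta=C\delta^{10}$.

Integrating this inequality gives $\|u_t\|\le t\|Z\|+C\delta^5<3\theta$. Hence $t_1=1$, and the claim follows. □

**Proposition 3.4.** *Let the speeds at $x,y$ be at most $V\le2$, and let $\|x-y\|\le\delta^{24}$. Then there are $x',y'$ within $C\delta$ of $x$, with speeds at most $V+C\delta$, such that*

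$$\|x'-y'\|\le(\delta/2)^{24},\qquad1+\|F(x')-F(y')\|\ge(1-C\delta)\big(1+\|F(x)-F(y)\|\big).$$

*Proof.* Take $a,b$ from Proposition 3.2. Then $M:=\|F(b)-F(a)\|\ge\|F(x)-F(y)\|-C\delta$. If $M\le\delta$, take $x'=y'=a$.

Otherwise put $u=(F(b)-F(a))/M$. Since $T$ is maximal monotone, there is a unique $c$ with

$$v_c:=v_a+\theta u-\theta(c-a)/d\in T(c).$$

Monotonicity gives

$$\|c-a\|^2\le d\langle u,c-a\rangle,\qquad\|c-a\|\le d,\qquad\|v_c-v_a\|\le\theta .$$

We now use cyclic monotonicity of $\partial\varphi$, in the manner of Brézis and Haraux [4]. Write $\xi_a=v_a-F(a)$, and similarly $\xi_b,\xi_c$. The inequality for the cycle $a,c,b$, followed by monotonicity of $F$, gives

$$\langle\xi_a-\xi_b,c-a\rangle\le\langle\xi_c-\xi_b,c-b\rangle\le\langle v_c-v_b,c-b\rangle\le C\theta d .$$

Since $\xi_a-\xi_b=Mu+O(\sigma)$, we obtain $\|c-a\|^2\le C\theta d^2/M\le C\delta^2d^2$. Thus

$$\|c-a\|\le(\delta/2)^{24},\qquad w:=v_c-v_b=\theta u+O(\delta\theta).$$

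Take $x'=a$ and $y'=c$. If $\|F(c)-F(a)\|\ge M$, we are done. Otherwise $h=F(c)-F(b)$ has norm at most $2M$. Put $\kappa=\delta\theta/(1+M)$, so that $\|\kappa h\|\le2\delta\theta$. Since $\|c-b\|/s\le2\delta^5$, Proposition 3.3 applies and gives

$$\|w\|\le\|w+\kappa h\|+C\delta^2\theta .$$

Squaring yields $\kappa\langle w,h\rangle\ge-C\delta^2\theta^2$, and hence $\langle u,h\rangle\ge-C\delta(1+M)$. Finally,

$$\|F(c)-F(a)\|\ge M+\langle u,h\rangle\ge M-C\delta(1+M).\qquad\square$$

**Theorem 3.1.** *Let $F$ be continuous and monotone on $\mathbb R^n$, and let Hypothesis A hold with constant $l$. Then, for all $v\in T(x)$ and $v'\in T(y)$,*

$$\|F(x)-F(y)\|\le C\big(l\|x-y\|\big)^{1/24}\big(l\|x-y\|+\|v\|+\|v'\|\big)^{23/24}, \tag{11}$$

*where $C$ is an absolute constant.*

*Proof.* Let $x\ne y$. Apply (3) with $\alpha=\|v\|+\|v'\|+\delta_0^{-24}l\|x-y\|$. We may then assume that $l=1$, that both speeds are at most $1$, and that $\|x-y\|=\delta^{24}$ with $\delta\le\delta_0$. We must show that $\|F(x)-F(y)\|\le C\delta$.

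Apply Proposition 3.4 repeatedly, with parameters $2^{-k}\delta$. The speeds remain at most $2$, the points remain bounded, and their mutual distances tend to $0$. By uniform continuity, the differences of the values of $F$ tend to $0$. Hence

$$1+\|F(x)-F(y)\|\le\prod_{k\ge0}(1-C2^{-k}\delta)^{-1}\le1+C\delta .\qquad\square$$

**Remark 3.1.** We do not know the best exponent in (11) for general $\varphi$. For $\varphi=0$ it is $1/2$.

Indeed, put $V=\max(\|F(x)\|,\|F(y)\|)$. Speeds do not increase along trajectories of a monotone mapping, so $\|x_t-x+tF(x)\|\le lVt^2/2$, and likewise for $y$. Therefore $t\|F(x)-F(y)\|\le2\|x-y\|+lVt^2$ for all $t>0$. Optimizing in $t$ gives

$$\|F(x)-F(y)\|^2\le8\,l\,V\|x-y\| .$$

Example 5.1 shows that no larger exponent is possible.

## 4. The second algorithm

Estimate (11) says that $F$ is Lipschitz up to a small multiple of the residuals. We exploit it with the forward-reflected-backward step of Malitsky and Tam [11]. We add recursive regularization, which is due to Allen-Zhu [1] and was developed further in [6, 10].

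**Algorithm 4.1.** Fix an integer $m\ge0$ and $\rho=\gamma/l$, where $\gamma>0$ is a sufficiently small absolute constant.

1. **Initialization.** Take $y^0\in\operatorname{dom}\partial\varphi$ and $v^0\in T(y^0)$. Set $y^{-1}=c=y^0$.
2. **Iteration.** For $j=0,\dots,m$, set $\mu=\mu_j=2^{j-m}$ and carry out the following stage.

STEP 1. Perform $11/\mu$ updates

$$y^{k+1}=J_{\rho/(1+\mu)}\Big(\frac{y^k+\mu c-2\rho F(y^k)+\rho F(y^{k-1})}{1+\mu}\Big).$$

Each resolvent supplies $\xi^{k+1}\in\partial\varphi(y^{k+1})$. Put $v^{k+1}=F(y^{k+1})+\xi^{k+1}$.

STEP 2. Replace $c$ by the midpoint of $c$ and the current iterate.

For the analysis, replace $(F,\varphi)$ by $(\rho F,\rho\varphi)$, so that $\rho=1$. With $\eta=C\gamma^{1/24}$, (11) gives

$$\|F(x)-F(y)\|\le\eta\big(\|x-y\|+\|v\|+\|v'\|\big). \tag{12}$$

Within a stage, let $\bar x$ be the zero of $T+\mu(\cdot-c)$ and let $\bar v=\mu(c-\bar x)$. Define

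$$a^k=v^k+\mu(y^k-c),\qquad e^k=F(y^k)-F(y^{k-1}),\qquad z^k=y^k-e^k,$$

$$D_k=\|z^k-\bar x\|^2,\qquad E_k=D_k+\tfrac18\|a^k\|^2+\|e^k\|^2 .$$

**Proposition 4.1.** *Under the assumptions of Theorem 3.1, within each stage,*

$$(1+\mu/2)E_{k+1}\le E_k+C\eta^2\|\bar v\|^2 .$$

*Proof.* The update is equivalent to $z^{k+1}=z^k-a^{k+1}$. Strong monotonicity gives $\langle a^{k+1},y^{k+1}-\bar x\rangle\ge\mu\|y^{k+1}-\bar x\|^2$. Hence

$$\begin{aligned}D_k&\ge D_{k+1}+2\mu\|y^{k+1}-\bar x\|^2-2\langle a^{k+1},e^{k+1}\rangle+\|a^{k+1}\|^2\\&\ge(1+\mu)D_{k+1}+\tfrac12\|a^{k+1}\|^2-4\|e^{k+1}\|^2 .\end{aligned}$$

Apply (12) to $y^k$ and $y^{k+1}$, using the identities

$$y^{k+1}-y^k=e^{k+1}-e^k-a^{k+1},\qquad v^k=a^k+\bar v-\mu(z^k-\bar x)-\mu e^k .$$

For small $\eta$ this gives

$$6\|e^{k+1}\|^2\le\tfrac18\big(\|a^k\|^2+\|a^{k+1}\|^2+\|e^k\|^2+\mu D_{k+1}\big)+C\eta^2\|\bar v\|^2 .$$

Combining the two estimates proves the claim. □

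**Theorem 4.1.** *Let $F$ be continuous and monotone on $\mathbb R^n$, let Hypothesis A hold with constant $l$, and let $x^*$ solve (MVI). Algorithm 4.1 makes $N=11(2^{m+1}-1)$ updates, each with one new value of $F$ and one resolvent. It ends with $v^N\in T(y^N)$ such that*

$$l\,\|r(y^N,1/l)\|\le\|v^N\|\le C\,\frac{l\|y^0-x^*\|+\|v^0\|}{N}.$$

*Proof.* The first inequality follows from nonexpansiveness of $J_{1/l}$. For the second we keep the normalization $\rho=1$. Let $\bar v_j$ be the vector $\bar v$ of stage $j$, and put $V=\max_j\|\bar v_j\|$. Let $u_j$ be the value of $\mu_j\sqrt E$ at the end of stage $j$.

Since $(1+\mu/2)^{11/\mu}\ge(3/2)^{11}>64$, Proposition 4.1 gives, for each stage,

$$\sqrt{E_{\rm end}}\le\tfrac18\sqrt{E_{\rm start}}+C\eta V/\sqrt\mu .$$

At a change of stage, let $y$ be the current iterate. The vectors $a,e,z$ do not change. The new zero $\bar x'$ solves

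$$0\in T(x)+\mu(x-c)+\mu(x-y),$$

where $\mu$ and $c$ have their old values. By strong monotonicity, $\|\bar x'-\bar x\|\le\frac12\|y-\bar x\|$. Also $\|y-\bar x\|\le\sqrt{2E}$ and $\bar v'-\bar v=\mu(y-\bar x)-2\mu(\bar x'-\bar x)$. Thus $\sqrt E$ at most doubles, and

$$u_{j+1}\le\tfrac12u_j+C\eta V\sqrt{\mu_{j+1}},\qquad\|\bar v_{j+1}\|\le\|\bar v_j\|+3u_j .$$

Since $\sum_j\sqrt{\mu_j}\le4$, it follows that

$$\sum_ju_j\le\mu_0\sqrt{E_0}+C\eta V,\qquad V\le\|\bar v_0\|+3\mu_0\sqrt{E_0}+C\eta V .$$

In the first stage, $\|\bar x-y^0\|\le R:=\|y^0-x^*\|$. Hence $\|\bar v_0\|\le\mu_0R$ and $\sqrt{E_0}\le R+\|v^0\|$. For small $\eta$ we conclude that $V+u_m\le C\mu_0(R+\|v^0\|)$.

Finally, $\mu_m=1$, so $\|v^N\|\le C(V+u_m)$. Use $\mu_0\le22/N$ and undo the normalization. □

**Remark 4.1.** Every $l$-Lipschitz mapping satisfies Hypothesis A. For such mappings with $\varphi=0$, we have $\|v^0\|\le l\|y^0-x^*\|$, and in high dimension every deterministic method has worst-case residual of order at least $l\|y^0-x^*\|/N$ [19]. Thus Theorem 4.1 is optimal among deterministic methods, up to an absolute constant.

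## 5. Examples

Throughout this section $\varphi=0$, and $Q$ denotes the rotation of $\mathbb R^2$ through a right angle.

**Example 5.1 (a monotone mapping that is not locally Lipschitz).** Let

$$F(x)=Qx+h(\|x\|)\frac{x}{\|x\|},\qquad h(s)=\sqrt{\max(s-1,0)},\qquad F(0)=0 .$$

The second term is the gradient of a convex function, so $F$ is monotone. Across the unit circle its Hölder exponent is exactly $1/2$.

We check Hypothesis A. Let $y=x-\rho F(x)$ with $\rho\le\frac12$, and let $s=\|x\|$. If $s<\frac12$, then $F=Q$ at both points. If $s\ge\frac12$, then $h(s)\le s/2$ and

$$s-\rho h(s)\le\|y\|\le s-\rho h(s)+\rho^2s .$$

Therefore

$$|h(\|y\|)-h(s)|\le\rho+\rho\sqrt s\le4\rho s\le4\|x-y\| .$$

The change of $Qx$ and the change of $x/\|x\|$ each contribute at most $\|x-y\|$. So Hypothesis A holds with $l=6$, and Theorem 4.1 gives the rate $O(1/N)$.

**Example 5.2 (no common modulus of continuity).** Let $m:[0,\infty)\to[1,2]$ be smooth and constant near $0$, and put $F(x)=m(\|x\|)Qx$. As a positive multiple of a monotone mapping, $F$ is pseudomonotone. Since $DF(x)F(x)=m(\|x\|)QF(x)$, condition (2) holds with $l'=2$.

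The function $m$ may oscillate arbitrarily fast. Thus Theorem 2.1 is uniform over a class with no common modulus of continuity, and Theorem 3.1 fails for pseudomonotone mappings.

**Example 5.3 (the Minty condition is not enough).** The bounds of [7] use pseudomonotonicity only through the Minty condition $\langle F(x),x-x^*\rangle\ge0$. We show that under Hypothesis A this condition gives no dimension-free bound.

Consider a deterministic method started at $0$ that queries at most $N$ distinct points $x_k$, counting its output. Let $n\ge2N+1$. Answer the $k$th query by $s_ku_k$, where $s_k=(1+\|x_k\|^2)^{1/2}$ and $u_k$ is a unit vector orthogonal to $x_1,\dots,x_k,u_1,\dots,u_{k-1}$. At the end, choose a unit vector $x^*$ orthogonal to all the $x_k$ and $u_k$.

Let $\Gamma_k$ be the circle with centre $x^*$ through $x_k$ and $x^*+s_ku_k$. These circles are disjoint. Indeed, if $\Gamma_j$ and $\Gamma_k$ meet and $j<k$, then $s_j=s_k$. Taking inner products with $x^*$ and $u_k$ shows that $x_k-x_j$ is a multiple of $u_j$. Since $u_j\perp x_j$ and $\|x_j\|=\|x_k\|$, this forces $x_k=x_j$.

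Let $A_k$ be the skew map that rotates the plane spanned by $x_k-x^*$ and $u_k$ through a right angle, sends $x_k-x^*$ to $s_ku_k$, and vanishes on the orthogonal complement. Choose smooth functions $\chi_k$ of the distance to $\Gamma_k$, with values in $[0,1]$, equal to $1$ near $\Gamma_k$ and with disjoint supports. Then

$$F(x)=\sum_k\chi_k(x)A_k(x-x^*)$$

is smooth and reproduces all the answers. It satisfies $F(x^*)=0$ and $\langle F(x),x-x^*\rangle=0$.

Each $\chi_k$ is constant along the flow, so $DF\,F=\sum_k\chi_kA_kF$ and (2) holds with $l'=1$. Thus Hypothesis A and (7) hold with $l=2$, $R=1$ and $B=4$. Yet the residual at the output is at least $1$, however large $N$ is.
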